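# Variance Collapse in Sliced Multi-Marginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced multi-marginal Wasserstein distance ($\mathcal{SMW}$) compares $P$ probability measures at a cost linear in $P$, and was proposed as a regularizer that draws several models towards a barycenter. Its known link with barycenters concerns one free measure, whereas a regularizer moves all of them. We show that the link fails for joint gradient descent, and determine by how much. The gradient flow of $\mathcal{SMW}^2$ on $N$-point clouds always brings the clouds into agreement, and on the line it ends at their barycenter. Now start it from $P$ independent samples of one Gaussian in $\mathbb R^d$. We prove that (i) the flow retains an expected fraction $\Theta(d^{-\alpha_N(P-1)})$ of the variance, with an explicit $\alpha_N\ge1/4$, while the sliced barycenter retains at least 40%, (ii) when $P$ and $d$ grow together, the retained fraction is exponentially small in $\min(P,d)$, and (iii) the collapse persists with Monte Carlo gradients. We also derive the corresponding long transient in multi-task density estimation, and give nearly identical planar clouds that collapse to a point.

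## 1 Introduction

Multi-marginal optimal transport compares several measures at once, and with the barycentric cost it is equivalent to computing their Wasserstein barycenter [1]. Standard algorithms are exponential in the number of measures $P$ or in the dimension $d$. Cohen et al. [8] avoid this cost by averaging over one-dimensional projections. They prove that the resulting distance $\mathcal{SMW}$ has dimension-free sample complexity, that its square is differentiable, and that minimizing it in one argument gives a sliced barycenter of the others. In their applications all $P$ arguments are trained together. In a planar experiment they observe that strong regularization sends every model to the barycenter. It is natural to ask whether this observation can be made into a theorem, ideally a dimension-free one.

Existing theory for sliced gradient methods treats one measure moving towards fixed targets [5, 6]. It includes convergence rates for Gaussian targets [9, 14], analyses of the discrete loss and its critical points [13, 15], and stable spurious critical points [7]. The closest work in which all measures move is that of Zhou et al. [16], who align distributions by repeatedly sending their projections to a one-dimensional barycenter. We know of no previous analysis of what such joint sliced dynamics retain in the limit.

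In this paper, we show that they can retain almost nothing. Clouds can come to agree by aligning or by shrinking. In high dimension, shrinking starts at once, while alignment must first grow out of small random correlations. For Gaussian samples of size $N$, the expected final variance has exact order

$$d^{-\alpha_N(P-1)},\qquad \alpha_2=\frac{\pi-2}{4},\quad \alpha_3=\frac{4\pi}{9}-1,\quad \alpha_N\ge\frac14 .$$

Thus the exponential dependence on $P$ that slicing removes from the cost of the loss reappears in the outcome of minimizing it. This happens even though all marginals are samples from the same distribution. The main ingredient of the proof is a stability inequality for the regular simplex, which we establish for every $N$ using Gaussian order statistics. All proofs are in Appendix A.

## 2 Background

Throughout, $N,P\ge2$ and $n=N-1$, and the barycentric weights are $1/P$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A *cloud* is a matrix $X\in\mathbb R^{N\times d}$, identified with the uniform measure on its rows. We stack $P$ clouds into $\mathbf X=(X_1,\dots,X_P)$.

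**Sliced multi-marginal transport.** Let $s:\mathbb R^N\to\mathbb R^N$ sort a vector increasingly. For $y=(y_1,\dots,y_P)\in(\mathbb R^N)^P$, let $u(y)$ be the displacement that moves the $i$-th smallest entry of each $y_p$ to $\frac1P\sum_q s_i(y_q)$. Ties are broken arbitrarily. With $\theta$ uniform on the unit sphere, Corollary 2 and Proposition 3 of [8] give

$$\mathcal{SMW}^2(\mathbf X)=\frac1{NP}\,\mathbb E_\theta|u(\mathbf X\theta)|^2=\frac1{2P^2}\sum_{p,q}\mathcal{SW}^2(X_p,X_q),$$

where $\mathcal{SW}$ is the sliced 2-Wasserstein distance. A *sliced barycenter* minimizes $\nu\mapsto\sum_p\mathcal{SW}^2(X_p,\nu)$, either over all measures with finite second moment or over $N$-point clouds.

**Joint descent.** We study the gradient flow

$$\dot{\mathbf X}=F(\mathbf X):=d\,\mathbb E_\theta\big[u(\mathbf X\theta)\theta^\top\big]=-\frac{NPd}{2}\nabla\mathcal{SMW}^2(\mathbf X).\tag{1}$$

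Its Monte Carlo version uses $K$ fresh independent directions per step and a step size $\eta\in(0,1]$:

$$\mathbf X_{i+1}=\mathbf X_i+\frac\eta K\sum_{l=1}^Ku(\mathbf X_i\theta_{i,l})\,\theta_{i,l}^\top .\tag{2}$$

Let $\operatorname{Var}(\nu)$ be the trace of the covariance of $\nu$ divided by $d$, and put $V=\frac1P\sum_p\operatorname{Var}(X_p)$. Sorting commutes with translations, so the means and the centered clouds evolve separately. We therefore take all clouds to be centered, so that $V=|\mathbf X|^2/(NPd)$.

**Gaussian data.** By *Gaussian initialization* we mean that the $NP$ points are drawn independently from $\mathcal N(0,I_d)$ and each cloud is then centered. Let $m=\mathbb E\,s(g)$, with $g\sim\mathcal N(0,I_N)$, be the vector of expected order statistics, and define

$$\kappa=\frac{|m|^2}{n},\qquad \alpha_N=\frac{n(1-\kappa)}{2\kappa}.$$

Lemma 9 shows that $2/\pi\le\kappa\le N/(N+1)$, and hence that $\alpha_N\ge1/4$.

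## 3 Joint Descent of the Sliced Multi-Marginal Distance

We first show that the flow always minimizes the loss. We then compare the minimizers it approaches with the barycenter.

### 3.1 Agreement and Barycenters

**Proposition 1.** *If each initial cloud has distinct points, then (1) has a unique global solution, and*

$$\dot V=-2\,\mathcal{SMW}^2,\qquad \mathcal{SMW}^2(\mathbf X(t))\le \frac{V(0)}{2t}.$$

*If $d=1$, every cloud converges to the barycenter of the initial clouds. In every dimension, $V$ is also non-increasing along each realization of (2).*

So the limit $V_\infty$ exists for both dynamics, and lost variance is never recovered. Some loss is to be expected, since averaging reduces variance. The next result limits how much of it averaging can explain.

**Proposition 2.** *Every sliced barycenter $\nu^\star$ of $X_1,\dots,X_P$ satisfies*

$$\operatorname{Var}(\nu^\star)\ge\frac{(V-\mathcal{SMW}^2)^2}{V}.$$

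*Under Gaussian initialization, the right side has expectation at least $\kappa^2\,\mathbb EV\ge0.4\,\mathbb EV$, for all $N$, $P$ and $d$.*

### 3.2 Collapse in High Dimension

**Exact rate.** Our main result gives matching upper and lower bounds.

**Theorem 3.** *Fix $N,P\ge2$. There are constants $0<c_1<c_2$ such that, for all sufficiently large $d$, the flow (1) with Gaussian initialization satisfies*

$$c_1\,d^{-\alpha_N(P-1)}\le\mathbb EV_\infty\le c_2\,d^{-\alpha_N(P-1)}.$$

The exponent is a ratio of two rates. The initial clouds are close to regular simplices in mutually orthogonal subspaces. Near that configuration, the variance decays at rate $2(1-1/P)(1-\kappa)$. The correlations between clouds start at size $d^{-1/2}$ and grow at rate only $2\kappa/(nP)$. The proof must also exclude a faster escape through a change in the shape of each cloud, which is the purpose of the stability inequality.

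**Many marginals.** The upper bound holds uniformly, with constants polynomial in $N$.

**Theorem 4.** *There is an absolute constant $C$ such that, with $M=N^C$, the flow (1) with Gaussian initialization satisfies the following for all $N,P,d$.*

1. *For every $x\ge0$, with probability at least $1-2e^{-x}$,*
$$V_\infty\le\Big(\frac{M(P+x)}{d}\Big)^{\alpha_N(P-1)}V(0).$$
2. *With probability at least $1-MP^2e^{-d/M}$,*
$$V_\infty\le2e^{-\min(P,d)/M}\,V(0).$$

Larger samples do not help while $N$ stays below a small power of $d$. In fact $\alpha_N$ grows like $\log\log N$. To see this, let $\hat\mu_N,\hat\mu_N'$ be independent empirical measures of $\mathcal N(0,1)$. Then $n(1-\kappa)+1=\frac N2\mathbb E\,\mathcal W^2(\hat\mu_N,\hat\mu_N')$. By convexity and the triangle inequality, this expectation is comparable to $\mathbb E\,\mathcal W^2(\hat\mu_N,\mathcal N(0,1))$, which has order $(\log\log N)/N$ [4].

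**Random projections.** The directions in (2) are shared by all clouds, so their noise might be expected to speed up alignment. At small step sizes it does not prevent the collapse.

**Proposition 5.** *Fix $N,P\ge2$ and $\varepsilon>0$. There is $\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$ and every choice of $K=K(d)\ge1$, the iteration (2) with Gaussian initialization satisfies*

$$\lim_{d\to\infty}\mathbb P\big(V_\infty\le d^{-\alpha_N(P-1)+\varepsilon}\big)=1 .$$

Slow escape from an uninformative initialization is familiar in high-dimensional stochastic gradient descent [3]. Here the delay does permanent damage, because the clouds contract throughout it.

## 4 Multi-Task Density Estimation

The objective in [8, Section 4.1] adds a local loss for each task. We consider the case most favorable to sharing, in which every target is $\mathcal N(0,I_d)$. As in the experiments of [8], the batch size equals the number of atoms. The expected objective is

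$$\mathcal O_\gamma(\mathbf X)=\sum_{p=1}^P\mathbb E\,\mathcal{SW}^2(\hat\mu_p,X_p)+\gamma\,\mathcal{SMW}^2(\mathbf X),$$

where $\hat\mu_p$ is a fresh batch of $N$ samples. Consider the flow

$$\dot{\mathbf X}=-\frac{NPd}{2(P+\gamma)}\nabla\mathcal O_\gamma(\mathbf X),\tag{3}$$

interpreted as (1) when $\gamma=\infty$. With $\xi\sim\mathcal N(0,I_d)$, set

$$\omega=\frac\gamma{P+\gamma},\qquad k=1-\omega+\omega\Big(1-\frac1P\Big)(1-\kappa),\qquad c_d=\frac{\sqrt{nd/N}}{\mathbb E|\xi|}.$$

Note that $\frac1{2(N+1)}\le k\le1$, and that $c_d^2\to n/N=\mathbb EV(0)$ as $d\to\infty$.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds with $M=N^C$. Let $\gamma\in[0,\infty]$ and $\varepsilon\in(0,1]$. With probability at least $1-MP^2e^{-\varepsilon^2d/M}$, the flow (3) with Gaussian initialization satisfies*

$$e^{-\varepsilon}\le \frac{V(t)}{w(t)^2}\le e^{\varepsilon}\qquad\text{for }0\le t\le\frac{\varepsilon\min(P,d)}M,$$

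*where*

$$w(t)=w_\infty+\big(\sqrt{V(0)}-w_\infty\big)e^{-kt},\qquad w_\infty=\frac{\kappa\,c_d}{1+\gamma(P-1)(1-\kappa)/P^2}.$$

*In contrast, if $d\ge n$ and $\gamma<\infty$, every global minimizer of $\mathcal O_\gamma$ has $V\ge c_d^2/4$.*

For a time proportional to $\min(P,d)$, the regularizer therefore acts on the variance like a ridge penalty. Increasing $\gamma$ pushes the plateau $w_\infty^2$ to zero, while the variance of the optimum stays bounded below. For finite $\gamma$ we make no claim about later times.

## 5 Examples

**Two clouds of two points.** Let the clouds be $\{\pm v_1\}$ and $\{\pm v_2\}$, with $|v_1|=|v_2|$ and $\langle v_1,v_2\rangle=|v_1|^2\sin\varphi$ for some $\varphi\in(0,\pi/2)$. Standard Gaussians with correlation $\sin\varphi$ satisfy $\mathbb E|gg'|=\frac2\pi(\cos\varphi+\varphi\sin\varphi)$. Equation (13) below then reads $\dot\varphi=\frac2\pi\varphi\cos\varphi$, and Proposition 1 gives

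$$\log\frac{V_\infty}{V(0)}=-\int_{\varphi(0)}^{\pi/2}\frac{\pi/2-\cos\varphi-\varphi\sin\varphi}{\varphi\cos\varphi}\,d\varphi=\Big(\frac\pi2-1\Big)\log\varphi(0)+O(1).$$

Taking $\varphi(0)$ of order $d^{-1/2}$ recovers $\alpha_2=(\pi-2)/4$.

**The plane.** For symmetric inputs, collapse needs neither high dimension nor a large initial disagreement.

**Proposition 7.** *Let $d=2$ and $P>N$. Let $X_p$ be the rotation by $2\pi p/P$ of a fixed centered cloud with distinct points. Then (1) sends every point to the origin.*

For a regular $N$-gon on the unit circle, any two of these clouds can be matched by moving each point at most $\pi/N$. By Proposition 2, their sliced barycenters retain a fraction at least $1-\pi^2/N^2$ of the variance. The flow retains none.

## 6 Conclusion

We have shown that the barycentric interpretation of $\mathcal{SMW}$ extends to joint descent on the line, fails in the plane, and fails exponentially in $P$ for Gaussian samples in high dimension. A small value of the regularizer is therefore not by itself evidence of shared structure, and the ratio $\mathcal{SMW}^2/V$ is a more informative diagnostic. Our matching lower bound is for fixed $N$ and $P$. The exact rate when $P\gg d$, and the behavior of random clouds with $N\gg d$, remain open.

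## A Proofs

In A.2–A.5, the notation $f\lesssim f'$ or $f=O(f')$ means $|f|\le N^Cf'$ for an absolute constant $C$. In particular, these bounds are uniform in $P$, $d$ and $\gamma$.

### A.1 Agreement and Barycenters

Once the orderings are fixed, $y+u(y)$ is the orthogonal projection of $y$ onto the subspace where entries of equal rank agree. Hence

$$\langle y,u(y)\rangle=-|u(y)|^2,\qquad|u(y)|\le|y|,\qquad|y+\eta u(y)|\le|y|\quad(0\le\eta\le1).\tag{4}$$

By homogeneity, we also have $F(\mathbf X)=\mathbb E[u(\mathbf X\xi)\xi^\top]$ with $\xi\sim\mathcal N(0,I_d)$.

**Proof of Proposition 1.** Suppose the points of each cloud are distinct. For almost every $\theta$, the locally Lipschitz function $|u(\mathbf X\theta)|^2$ has gradient $-2u(\mathbf X\theta)\theta^\top$. This justifies (1).

Two nearby configurations $\mathbf X,\mathbf X'$ induce different orderings only on a set of directions of measure at most a local constant times $|\mathbf X-\mathbf X'|$. Outside that set, $u$ acts on both by the same linear map. Thus $F$ is locally Lipschitz.

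As for a fixed target [15], points do not collide. Let $z$ be the difference of two points in one cloud. The map $y\mapsto y+u(y)$ preserves the order within each cloud, so $\langle z,\dot z\rangle\ge-\mathbb E\langle z,\xi\rangle^2=-|z|^2$.

By (4), $\dot V=-2\mathcal{SMW}^2$. The solution is therefore bounded and global. The loss decreases along its own gradient flow, so $2t\,\mathcal{SMW}^2(\mathbf X(t))\le V(0)$.

If $d=1$, then $F=u$ and the orderings never change. So $\mathbf X$ converges to $\mathbf X(0)+u(\mathbf X(0))$, in which every cloud is the barycenter.

Finally, a step of (2) with $K=1$ changes only the component $\mathbf X\theta$, whose norm does not increase by (4). A general step is an average of such steps. ∎

**Proof of Proposition 2.** Represent a measure by the quantile functions of its projections, viewed as an element $q$ of $L^2(S^{d-1}\times(0,1))$. Then $\mathcal{SW}$ is the $L^2$ distance, and a centered measure has variance $\|q\|_{L^2}^2$. Let $\bar q=\frac1P\sum_pq_p$, so that $\|\bar q\|_{L^2}^2=V-\mathcal{SMW}^2$.

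A barycenter $q^\star$ is centered and minimizes $\|q-\bar q\|_{L^2}^2$. Optimality under dilations shows that the minimum equals $\|\bar q\|_{L^2}^2-\|q^\star\|_{L^2}^2$. Comparing with dilations of $q_p$ gives $\langle q_p,\bar q\rangle\le\|q^\star\|_{L^2}\|q_p\|_{L^2}$. Averaging over $p$ gives $\|\bar q\|_{L^2}^2\le\|q^\star\|_{L^2}\sqrt V$, which is the first claim.

For Gaussian data, $\mathbb E\|\bar q\|_{L^2}^2\ge\|\mathbb E\bar q\|_{L^2}^2=|m|^2/N=\kappa\,\mathbb EV$. By Cauchy–Schwarz, $\mathbb E[\|\bar q\|_{L^2}^4/V]\ge\kappa^2\,\mathbb EV$. ∎

**Proof of Proposition 7.** By uniqueness, $X_{p+1}(t)$ remains the rotation of $X_p(t)$ by $2\pi/P$. Every limit point of the bounded trajectory has $\mathcal{SMW}=0$. Its common measure is thus invariant under this rotation. It has fewer than $P$ atoms, so it is $\delta_0$. ∎

### A.2 Expansion at Orthogonal Simplices

Identify $\mathbf 1^\perp\subset\mathbb R^N$ isometrically with $\mathbb R^n$. A centered cloud becomes an $n\times d$ matrix, and $XX^\top=I$ describes a regular simplex. Define

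$$h(X,Y)=\mathbb E\langle s(X\xi),s(Y\xi)\rangle=\Psi(XX^\top,YY^\top,XY^\top).$$

Put $f(y)=\langle m,s(y)\rangle$ and $h_0(X)=\mathbb Ef(X\xi)=\Psi(XX^\top,I,0)$, and let $b=d/\mathbb E|\xi|$. Expanding squares gives

$$\mathcal{SW}^2(X,Y)=\frac{|X|^2+|Y|^2-2h(X,Y)}{Nd},\qquad\mathbb E\,\mathcal{SW}^2(\hat\mu_p,X)=1+\frac{|X|^2-2b\,h_0(X)}{Nd}.\tag{5}$$

So (3), which includes (1) as the case $\omega=1$, becomes

$$\dot X_p=(1-\omega)\big(b\nabla h_0(X_p)-X_p\big)+\frac\omega P\sum_{q\ne p}\big(\nabla_1h(X_p,X_q)-X_p\big).\tag{6}$$

The field $\nabla h_0$ is bounded and assigns the entries of $m$ to the points in order of rank. The existence and uniqueness argument of A.1 therefore applies to (6) as well.

Let $\mathcal T$ be the fourth derivative at $0$ of $y\mapsto\mathbb Ef(y+g)$, where $g\sim\mathcal N(0,I_N)$. Since $f$ is invariant under translation along $\mathbf 1$, contracting $\mathcal T$ with $\mathbf 1$ gives zero. Write $\mathcal T(U,W)=\sum\mathcal T_{ijkl}U_{ij}W_{kl}$. Define a self-adjoint operator $\mathcal H$ on symmetric matrices over $\mathbf 1^\perp$ by $\langle U,\mathcal HW\rangle=-\frac12\mathcal T(U,W)$.

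**Lemma 8.** *Where the joint Gram matrix is positive definite, $\nabla_1h(X,Y)=AX+BY$. Here $A=2\nabla_1\Psi$ and $B=\nabla_3\Psi$ are smooth and invariant under a common rescaling of $X$ and $Y$. At $(I+U,I+W,R)$ with $|U|,|W|,|R|\le1/4$, we have*

$$A=\kappa I-\mathcal HU+\frac{\kappa}{2n}(\operatorname{tr}W)I+O(|U|^2+|W|^2+|R|^2),$$
$$B=\frac\kappa nR+O(|U|^2+|W|^2+|R|^2).$$

*Moreover, $\|\mathcal H\|\lesssim1$ and $\mathcal HI=\frac\kappa2I$.*

*Proof.* The function $\Psi$ is the integral of $\langle s(g),s(g')\rangle$ against a Gaussian density on $\mathbb R^{2n}$, and this integrand is bounded by $|g||g'|$. In the stated range the covariance has spectrum in $[1/2,3/2]$. For $l\le3$, an $l$-th derivative of the density in unit directions of the covariance is bounded by the density times $C(n+|g|^2+|g'|^2)^l$. Hence the derivatives of $\Psi$ up to order three are $O(1)$.

By Price's theorem [12], differentiating a Gaussian expectation in the covariance inserts $\frac12\nabla^2$, understood distributionally. On $\mathbf 1^\perp$, permutation invariance gives $\mathbb E\nabla s_i=0$ and makes $\mathbb E\nabla^2s_i$ a multiple of $I$. Its trace is $m_i$ because $s_i$ is 1-homogeneous. So $\mathbb E\nabla^2s_i=(m_i/n)I$, and the second-order Taylor polynomial of $\Psi$ is

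$$n\kappa+\frac\kappa2(\operatorname{tr}U+\operatorname{tr}W)+\frac{\mathcal T(U,U)+\mathcal T(W,W)}8+\frac{\kappa}{4n}\operatorname{tr}U\operatorname{tr}W+\frac\kappa{2n}|R|^2 .$$

The terms linear in $R$ vanish because each contains a factor $\mathbb E\nabla s_i$. Taylor's theorem for $\nabla\Psi$ now gives the expansions.

Finally, homogeneity of $h_0$ gives $A(cI,I,0)=c^{-1/2}\kappa I$. Differentiating at $c=1$ yields $\mathcal HI=\frac\kappa2I$. ∎

### A.3 Stability of the Regular Simplex

We now prove that $\mathcal H$ is positive definite. This parallels the classical local optimality of the simplex for Gaussian maxima [2], but involves all the order statistics.

By symmetry, an entry of $\mathcal T$ depends only on the multiplicities of its indices. Denote the values by $\tau_4,\tau_{31},\tau_{22},\tau_{211},\tau_{1111}$, and set $\chi=-N\tau_4/|m|^2$.

**Lemma 9.** *For all $N\ge2$,*

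$$\frac{3N}{\pi(N+1)}\le\kappa\le\frac N{N+1},\qquad\frac{15N}{\pi(N+2)(N+3)}\le\chi\le\frac12 .$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Then $v=2\Phi(g_1)-1$ is uniform on $(-1,1)$. Regard $x=g_1$ and $y=g_1^3-3g_1$ as functions of $v$.

Let $\mathcal D$ be the self-adjoint operator on $L^2(v)$ that conditions first on the rank of $g_1$ among $g_1,\dots,g_N$, and then on $v$. Since $\partial_1f(g)=m_{\operatorname{rank}(g_1)}$, Gaussian integration by parts gives

$$|m|^2/N=\langle x,\mathcal Dx\rangle,\qquad\tau_4=\langle y,\mathcal Dx\rangle .$$

The operator $\mathcal D$ is the Bernstein–Durrmeyer operator, whose spectrum is known [11]. We recall the computation. Put $o=(1+v)/2$. Given rank $i$, the variable $o$ is $\mathrm{Beta}(i,N+1-i)$. Given $o$, the rank is $1+\mathrm{Bin}(N-1,o)$. So $\mathcal Do^j$ is a polynomial of degree at most $j$ in which $o^j$ has coefficient

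$$e_j=\prod_{i=1}^j\frac{N-i}{N+i}.$$

By self-adjointness, the orthonormal Legendre polynomials $\ell_j(v)$ are eigenfunctions with eigenvalues $e_j$. These eigenvalues are nonnegative and non-increasing.

Let $x_j,y_j$ be the Legendre coefficients of $x,y$. They vanish for even $j$. With $\ell_1=\sqrt3\,v$, integration by parts gives

$$x_1=2\sqrt3\,\mathbb E\,\Phi'(g_1)=\sqrt{3/\pi},\qquad y_1=2\sqrt3\,\mathbb E[(g_1^2-1)\Phi'(g_1)]=-x_1/2 .$$

We claim that $x_j,y_j\ge0$ for $j\ge3$. With $c=\sqrt{\pi/2}$, differentiation in $v$ gives

$$x'=c\,e^{x^2/2},\qquad y''=3c^2e^{x^2}(x+x^3).$$

By induction, $x$ has nonnegative Taylor coefficients at $0$, and hence so does $y+3cv$. Both functions are analytic on $(-1,1)$, so their series converge there by Pringsheim's theorem. The series are odd, so they converge in $L^2$ by domination. Rodrigues' formula gives $\langle v^i,\ell_j\rangle\ge0$ for all $i,j$, and the claim follows.

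Since $\sum_jx_j^2=1$, we have $\frac3\pi e_1\le\langle x,\mathcal Dx\rangle\le e_1$. This proves the bounds on $\kappa$. Next,

$$\langle y+x/2,\mathcal Dx\rangle=\sum_{j\ge3}e_jx_j(y_j+x_j/2)\ge0,$$

so $\chi\le1/2$. Finally, $\langle x,y\rangle=0$ gives $\sum_{j\ge3}x_jy_j=-x_1y_1=\frac3{2\pi}$. Therefore

$$-\tau_4\ge\frac3{2\pi}(e_1-e_3)=\frac{15N\,e_1}{\pi(N+2)(N+3)} .$$

Dividing by $\langle x,\mathcal Dx\rangle\le e_1$ completes the proof. ∎

**Lemma 10.** *For all $N\ge2$, we have $\langle U,\mathcal HU\rangle\ge\frac{\kappa}{5N}|U|^2$.*

*Proof.* For $N=2$ this follows from $\mathcal HI=\frac\kappa2I$. Let $N\ge3$. Contraction with $\mathbf 1$ gives

$$\tau_4+n\tau_{31}=0,\qquad\tau_{31}+\tau_{22}+(N-2)\tau_{211}=0,$$

and also $3\tau_{211}+(N-3)\tau_{1111}=0$ if $N\ge4$. The identity $\mathcal HI=\frac\kappa2I$ gives $N\tau_4+Nn\tau_{22}=-n\kappa$. Solving these relations,

$$\tau_{22}=-\frac\kappa N(1-\chi),\qquad\tau_4-\tau_{22}=-\frac\kappa N(N\chi-1),\qquad\tau_{211}=\frac{\kappa(1-2\chi)}{N(N-2)} .$$

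Lemma 9 gives $\chi\le1/2$ and $N\chi\ge\frac9{2\pi}>\frac75$. Hence

$$\tau_{22}\le-\frac\kappa{2N},\qquad\tau_4-\tau_{22}\le-\frac{2\kappa}{5N},\qquad\tau_{211}\ge0,\qquad\tau_{1111}\le0 .$$

View $U$ as a symmetric $N\times N$ matrix with zero row sums, and let $\Pi$ project onto $\mathbf 1^\perp$. Decompose $U$ orthogonally as $\Pi D\Pi+U_0$, where $D$ is diagonal and $U_0$ has zero diagonal and zero row sums. If $N=3$, then $U_0=0$.

For $i\ne j$,

$$\sum_l\mathcal T_{ijll}D_{ll}=(\tau_{31}-\tau_{211})(D_{ii}+D_{jj})+\tau_{211}\operatorname{tr}D,$$

so $\mathcal T(D,U_0)=0$. Consequently $\mathcal T(U,U)=\mathcal T(D,D)+\mathcal T(U_0,U_0)$. The first term satisfies

$$\mathcal T(D,D)=(\tau_4-\tau_{22})|D|^2+\tau_{22}(\operatorname{tr}D)^2\le-\frac{2\kappa}{5N}|\Pi D\Pi|^2 .$$

For the second, group the products $(U_0)_{ij}(U_0)_{kl}$ according to whether $\{i,j\}$ and $\{k,l\}$ share two, one or no indices. The three sums are $2|U_0|^2$, $-4|U_0|^2$ and $2|U_0|^2$. Thus

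$$\mathcal T(U_0,U_0)=2(\tau_{22}-2\tau_{211}+\tau_{1111})|U_0|^2\le-\frac\kappa N|U_0|^2 .$$

Adding the two estimates proves the lemma. ∎

### A.4 The Normalized Dynamics

Separate scale from shape by setting

$$a^2=\frac{|\mathbf X|^2}{nP},\qquad\mathbf Z=\frac{\mathbf X}a,\qquad G=\mathbf Z\mathbf Z^\top=I+\mathbf U+\mathbf R .$$

Here $\mathbf U$ consists of the diagonal blocks $U_p$, and $\mathbf R$ of the off-diagonal blocks $R_{pq}$. Then $V=na^2/(Nd)$ and $\sum_p\operatorname{tr}U_p=0$. Define

$$\delta=\max_p|U_p|,\qquad\varrho=\max_p\frac1P\sum_{q\ne p}|R_{pq}|^2,\qquad j=(1-\omega)\frac ba+\omega\Big(1-\frac1P\Big).$$

Call a state *admissible* if $\delta\le\delta_*$, all $|R_{pq}|\le1/4$, and $j\in[1/4,5]$. The threshold $\delta_*\le1/4$ is a fixed negative power of $N$, chosen in the next proof.

**Lemma 11.** *Suppose a solution of (6) is admissible on $[0,t]$. On that interval,*

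$$\dot a=(1-\omega)\kappa b-(k-\zeta)a,\qquad\dot{\mathbf Z}=\mathbf J\mathbf Z,\qquad\mathbf J=-\operatorname{diag}(\mathcal LU_p)+\frac{\omega\kappa}{nP}\mathbf R+\mathbf E,\tag{7}$$

*where $\mathcal LU=j\mathcal HU+\frac{\omega\kappa}{2nP}(\operatorname{tr}U)I$, the block matrix $\mathbf E$ is symmetric, and*

$$|\zeta|+\|\mathbf E\|+\max_p\sum_q|E_{pq}|\lesssim\delta^2+\varrho .\tag{8}$$

*Moreover,*

$$\delta(t)+\frac{\kappa}{20N}\int_0^t\delta\le\delta(0)+O\Big(\int_0^t\varrho\Big).\tag{9}$$

*Proof.* Take the first equation of (7) as the definition of $\zeta$. Insert Lemma 8 into (6), using

$$\nabla h_0(X_p)=A(I+U_p,I,0)Z_p,\qquad\sum_{q\ne p}\operatorname{tr}U_q=-\operatorname{tr}U_p .$$

The constant terms cancel against $\dot a/a-\zeta$. This yields (7) with $\mathbf E=\mathbf E_0-\zeta I$, where $\mathbf E_0$ collects the Taylor remainders. It is symmetric because $h$ is, and its block row sums are $O(\delta^2+\varrho)$.

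Since $\operatorname{tr}G$ is constant, $\langle\mathbf J,G\rangle=0$. Also $\sum_p\operatorname{tr}\mathcal LU_p=0$, because $I$ is an eigenvector of the self-adjoint operator $\mathcal L$. Hence

$$nP\zeta=-\sum_p\langle\mathcal LU_p,U_p\rangle+\frac{\omega\kappa}{nP}|\mathbf R|^2+\langle\mathbf E_0,G\rangle=O\big(P(\delta^2+\varrho)\big).$$

The operator norm of a symmetric block matrix is at most its largest block row sum, so (8) follows.

The diagonal blocks of $\dot G=\mathbf JG+G\mathbf J$ give $\dot U_p=-2\mathcal LU_p+O(\delta^2+\varrho)$. By Lemma 10, $\mathcal L\succeq\kappa/(20N)$. Choose $\delta_*$ small enough that the $O(\delta^2)$ term is at most $\kappa\delta/(20N)$. Then $\dot\delta\le-\kappa\delta/(20N)+O(\varrho)$ almost everywhere, which integrates to (9). ∎

### A.5 Upper Bounds and the Multi-Task Flow

For $\omega=1$, put $\Lambda=2\kappa/(nP)$. Then

$$k/\Lambda=\alpha_N(P-1).\tag{10}$$

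**Lemma 12.** *Let $\omega=1$. There is $y_*\le1/4$, a fixed negative power of $N$, with the following property. Suppose $\delta(0),\|\mathbf R(0)\|\le r$ with $r>0$, and put $y(t)=re^{\Lambda t}$. As long as $y(t)\le y_*$, the state is admissible and*

$$\delta(t),\ \|\mathbf R(t)\|\le2y(t),\qquad\Big|\log\frac{V(t)}{V(0)}+2kt\Big|\le1 .$$

*Proof.* Assume that $\delta,\|\mathbf R\|\le2y\le2y_*$ on $[0,t]$. For small $y_*$ the state is admissible there, and $\varrho\le n\|\mathbf R\|^2/P\lesssim y^2/P$. Since $P\Lambda=2\kappa/n$, we have $\int_0^ty/P\lesssim y(t)$ and $\int_0^t\varrho\lesssim y(t)^2$. By (9),

$$\delta(t)\le r+O(y(t)^2),\qquad\int_0^t\Big(\delta+\frac yP\Big)\lesssim y_* .$$

By (7) and (8), $\|\mathbf J\|\lesssim\delta+y/P$ and $|\zeta|+\|\mathbf E\|\lesssim y(\delta+y/P)$. Take the off-diagonal part of

$$\dot G=2\mathbf J+\mathbf J(G-I)+(G-I)\mathbf J .$$

This operation at most doubles the operator norm, so $\|\dot{\mathbf R}-\Lambda\mathbf R\|\lesssim y(\delta+y/P)$. Integration gives $\|\mathbf R(t)\|\le(1+O(y_*))\,y(t)$.

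For small $y_*$, both assumed bounds are thus strict at time $t$. By continuity they persist while $y\le y_*$. Finally, $\log(V(t)/V(0))+2kt=2\int_0^t\zeta=O(y_*^2)$. ∎

Stop at $y(t)=y_*$, and use (10) and the monotonicity of $V$. This gives the deterministic bound

$$V_\infty\le e\,(r/y_*)^{2\alpha_N(P-1)}\,V(0),\tag{11}$$

which holds trivially when $r>y_*$.

**Proof of Theorem 4(1) and of the upper bound in Theorem 3.** The matrix $\mathbf X(0)$ is a standard Gaussian matrix of size $nP\times d$. By [10], with probability at least $1-2e^{-x}$, the square roots of all eigenvalues of $\mathbf X(0)\mathbf X(0)^\top$ lie in

$$\big[\sqrt d\,(1-\upsilon),\ \sqrt d\,(1+\upsilon)\big],\qquad\upsilon=\frac{\sqrt{nP}+\sqrt{2x}}{\sqrt d}.\tag{12}$$

If $\upsilon>1/2$, the claim follows from $V_\infty\le V(0)$ once $C$ is large. Otherwise $\|G(0)-I\|\le16\upsilon$, so (11) applies with $r\lesssim\upsilon$. The factor $e$ can be absorbed into $M$ because $\alpha_N(P-1)\ge1/4$.

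The ratio $V_\infty/V(0)$ is invariant under rescaling of $\mathbf X(0)$, so it is independent of $V(0)$. Integrating the tail bound in $x$ gives the upper bound in Theorem 3. ∎

**Proof of Theorem 6.** Let $\sigma=\varepsilon N^{-C_1}$, with $C_1$ a large absolute constant, and put $\lambda=\|G\|/P$. Apply Bernstein's inequality to each of the $(nP)^2$ inner products between rows of $\mathbf X(0)$, and apply (12) with $x=d$. For $C$ large in terms of $C_1$, with the stated probability,

$$\delta(0),\ \max_{p\ne q}|R_{pq}(0)|\le\sigma,\qquad\frac b2\le a(0)\le2b,\qquad\lambda(0)\lesssim\frac1{\min(P,d)} .$$

Here we used $\sqrt d\le b\le\sqrt{\pi d/2}$.

Let $a_*$ solve $\dot a_*=(1-\omega)\kappa b-ka_*$ with $a_*(0)=a(0)$. Then $w=a_*\sqrt{n/(Nd)}$. Since $a_*$ lies between $a(0)$ and $(1-\omega)\kappa b/k$, we have $(1-\omega)b/2\le a_*\le2b$.

Suppose the state is admissible and $\lambda\le2\lambda(0)$ on $[0,t]$, where $t\le\sigma/\lambda(0)$. The matrix $\Sigma_p=\frac1P\sum_{q\ne p}Z_q^\top Z_q$ has norm at most $\lambda$, and

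$$\frac1P\sum_{q\ne p}R_{pq}Z_q=Z_p\Sigma_p,\qquad\frac1P\sum_{q\ne p}|R_{pq}|^2=\operatorname{tr}(Z_p\Sigma_pZ_p^\top).$$

Thus $\varrho\lesssim\lambda$, and (9) gives $\delta(t)+\int_0^t(\delta+\lambda)\lesssim\sigma$. Also $\|\mathbf R\|\le\|G\|$, since $\mathbf R$ is the difference of two positive semidefinite matrices of norm at most $\|G\|$. Lemma 11 therefore gives

$$\|\mathbf J\|+|\zeta|+\max_p|\dot Z_p|\lesssim\delta+\lambda .$$

Integrating, and using variation of constants for $a$, we obtain

$$\log\frac{\lambda(t)}{\lambda(0)}\lesssim\sigma,\qquad\max_{p\ne q}|R_{pq}(t)|\lesssim\sigma,\qquad\Big|\log\frac{a(t)}{a_*(t)}\Big|\le\int_0^t|\zeta|\lesssim\sigma .$$

For large $C_1$, these bounds give $j\in[1/3,4]$ and make all the assumed inequalities strict. They also give $|\log(a/a_*)|\le\varepsilon/2$. By continuity they hold up to time $\sigma/\lambda(0)$, which proves the first claim.

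For the second claim, take all clouds equal to one simplex with $XX^\top=\kappa^2b^2I$. By (5), $\mathcal O_\gamma/P=1-\kappa^2c_d^2$ there. Under a common dilation, $\mathcal O_\gamma/P-1$ is the sum of a quadratic term and a linear term. At a global minimizer, stationarity under dilation and Cauchy–Schwarz therefore give

$$1-\frac{\mathcal O_\gamma}P=\frac1{NP}\sum_p\mathbb E_\theta\langle m,s(X_p\theta)\rangle\le\sqrt{\frac{\kappa n}N\,V}\le c_d\sqrt{\kappa V}.$$

Hence $V\ge\kappa^3c_d^2\ge c_d^2/4$. ∎

**Proof of Theorem 4(2).** Apply Theorem 6 with $\gamma=\infty$ and $\varepsilon=1/2$, so that $w(t)^2=V(0)e^{-2kt}$. Use $k\ge\frac1{2(N+1)}$ and the monotonicity of $V$, and enlarge $C$. ∎

### A.6 The Matching Lower Bound

From now on $\omega=1$, and all constants, including those in $O(\cdot)$, may depend on $N$ and $P$.

The formula $F(\mathbf X)=\mathbb E[u(\mathbf X\xi)\xi^\top]$ shows that the flow stays in the span of the initial points and commutes with isometric embeddings. So $z=G-I$ evolves autonomously, in a way that does not depend on $d$. We may realize this evolution in $\mathbb R^{nP}$, starting from $G^{1/2}$. In particular, it depends continuously on $z(0)$ as long as each cloud has distinct points. Write $Q(z(0))=V_\infty/V(0)$.

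By Lemmas 8 and 11, the vector field for $z$ is smooth on the convex set of admissible states and vanishes at $0$. Its linearization there is

$$\mathcal A(\mathbf U,\mathbf R)=\big(-2\operatorname{diag}(\mathcal LU_p),\ \Lambda\mathbf R\big).$$

This operator is self-adjoint, and its largest eigenvalue is $\Lambda$.

**Proof of the lower bound in Theorem 3.** Let $z_\rho$ be the state with all $U_p=0$ and all $R_{pq}=\rho I$. Thus $z_1$ describes $P$ copies of one simplex.

*Step 1: $Q\ge1/2$ near $z_1$.* Let $\bar X=\frac1P\sum_pX_p$ and $\mathbf D=(X_p-\bar X)_p$. Near a common simplex, all clouds have the same ordering outside a set of directions of measure $O(|\mathbf D|)$. When the orderings agree, $u(\mathbf X\theta)=-\mathbf D\theta$. In every direction $|u(\mathbf X\theta)|\le|\mathbf D\theta|$, because sorting gives an optimal coupling.

Hence $F(\mathbf X)=-\mathbf D+O(|\mathbf D|^2)$. If the flow starts close enough to the common simplex, then $|\mathbf D(t)|\le|\mathbf D(0)|e^{-t/2}$ and the whole trajectory has length $O(|\mathbf D(0)|)$. It therefore stays in the neighborhood and keeps at least half of its variance.

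*Step 2: a trajectory leading to $z_1$.* The states $z_\rho$ are exactly those fixed by permuting the clouds and by relabeling all clouds in the same way. By uniqueness, the flow preserves this family.

Put $\psi(\rho)=\Psi(I,I,\rho I)$. Expanding each $s_i$ in Hermite polynomials shows that $\psi$ is a power series with nonnegative coefficients. By A.2 its quadratic coefficient is $\kappa/2$, so $\psi'(\rho)\ge\kappa\rho$ on $(0,1)$.

At $z_\rho$, the matrices $A$ and $B$ are scalar, and $B=(\psi'(\rho)/n)I$. Computing the derivatives of $X_pX_p^\top$ and $X_pX_q^\top$ from (6) gives

$$\dot\rho=\frac{2\psi'(\rho)}{nP}(1-\rho)\big(1+(P-1)\rho\big)\ge\Lambda\rho(1-\rho).\tag{13}$$

So $\rho(t)\to1$ whenever $\rho(0)\in(0,1)$. By Step 1 and continuous dependence on finite time intervals, $Q$ has a positive lower bound near each such $z_\rho$. By compactness, there is $c>0$ such that $Q\ge c$ within distance $c$ of the segment

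$$\mathcal S=\{z_\rho:\ y_*/(2P)\le\rho\le2y_*\}.$$

*Step 3: following this trajectory with positive probability.* Let $\tilde z(t)=z_{\rho(t)}$ start from $\rho(0)=d^{-1/2}$. Suppose that

$$|z(0)-\tilde z(0)|\le\iota\,d^{-1/2}\tag{14}$$

for some $\iota\in(0,1]$. For large $d$, Lemma 12 applies to both solutions with $r=Pd^{-1/2}$. Define $T$ by $y(T)=y_*$.

On $[0,T]$ we have $\rho\le2y$. So (13) gives $\rho(T)\ge d^{-1/2}e^{\Lambda T}e^{-2y_*}\ge y_*/(2P)$, and hence $\tilde z(T)\in\mathcal S$. Both solutions have size $O(y)$, so

$$\frac d{dt}|z-\tilde z|\le\big(\Lambda+O(y)\big)|z-\tilde z| .$$

Since $\int_0^Ty=O(1)$, it follows that $|z(T)-\tilde z(T)|=O(\iota)$. Fix $\iota$ small, independently of $d$, so that $Q(z(T))\ge c$. Lemma 12 and (10) then give

$$Q(z(0))\ge c\,e^{-1}e^{-2kT}\ge c'\,d^{-\alpha_N(P-1)} .$$

By the central limit theorem, $\sqrt d\,z(0)$ converges in law to a nondegenerate Gaussian on the traceless symmetric matrices. Event (14) says that $\sqrt d\,z(0)$ lies in the ball of radius $\iota$ around $z_1$. Its probability therefore has a positive limit. Since $\mathbb EV_\infty=\frac nN\,\mathbb EQ(z(0))$, the lower bound follows. ∎

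### A.7 Random Projections

**Proof of Proposition 5.** Constants depend only on $N$ and $P$. Let $\eta\le1/4$, $\bar\eta=\eta/d$ and $\Gamma=\mathbf X\mathbf X^\top$. Consider one step of (2), conditionally on the past. By scale invariance we may assume that $\operatorname{tr}\Gamma=nP$, so that $\Gamma=I+z$.

By (4), the new trace is at least $(1-\eta)^2nP\ge nP/2$, and

$$|\Delta\Gamma|\le\frac{3\eta}K\sum_l|\mathbf X\theta_l|^2 .$$

Since $\mathbb E|\mathbf X\theta|^4\le3|\mathbf X|^4/d^2$, we get $\mathbb E|\Delta\Gamma|^2=O(\bar\eta^2)$. Expanding the increment gives

$$\mathbb E\,\Delta\Gamma=\bar\eta\big(F\mathbf X^\top+\mathbf XF^\top+\eta\,\Xi(z)\big),$$
$$\Xi(z)=\frac1K\,\mathbb E_{g\sim\mathcal N(0,I+z)}\big[u(g)u(g)^\top\big]+\frac{1-1/K}{d}\,FF^\top .$$

Near $0$, the function $\Xi$ is bounded and Lipschitz, uniformly in $K$ and $d$. For the first term this follows by differentiating the Gaussian density, and for the second from Lemma 8. The matrix $\Xi(0)$ is invariant under separate relabelings of the clouds and under permutations of the clouds. It is therefore a multiple of $I$.

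Now Taylor-expand the maps $\Gamma\mapsto nP\,\Gamma/\operatorname{tr}\Gamma$ and $\Gamma\mapsto\log\operatorname{tr}\Gamma$. The derivative of the first at $I$ annihilates $I$. For small $\eta$ and $|z|\le\eta$, we obtain

$$\mathbb E\,\Delta z=\bar\eta\big(\mathcal Az+O(\eta|z|+\bar\eta)\big),\qquad\mathbb E\,\Delta\log V=\bar\eta\big(-2k+O(\eta)\big).\tag{15}$$

Both increments have second moment $O(\bar\eta^2)$.

Write $z^{(i)}$ for the state after $i$ steps, and let $i_*$ be the first index with $|z^{(i)}|>\eta$. Put $\Lambda'=\Lambda+C\eta$ with $C$ large. By (15),

$$\mathbb E|z^{((i+1)\wedge i_*)}|^2\le(1+2\bar\eta\Lambda')\,\mathbb E|z^{(i\wedge i_*)}|^2+O(\bar\eta^2).$$

Since $\mathbb E|z^{(0)}|^2=O(1/d)$, it follows that $\mathbb E|z^{(i\wedge i_*)}|^2=O(e^{2\Lambda'i\bar\eta}/d)$.

Take $T=(1-\eta)(\log d)/(2\Lambda')$ and $i=\lfloor T/\bar\eta\rfloor$. Markov's inequality gives $\mathbb P(i_*\le i)=O(\eta^{-2}d^{-\eta})$, which tends to $0$. The martingale part of $\log V$, stopped at $i\wedge i_*$, has variance $O(T\bar\eta)$, which also tends to $0$. So, with probability tending to one,

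$$\log V_\infty\le\log V(\mathbf X_i)\le\big(-2k+O(\eta)\big)T+O(1)=\Big(-\frac k\Lambda+O(\eta)\Big)\log d+O(1).$$

By (10), the claim follows once $\eta_0$ is small enough. ∎
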